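# The Kernels of Variational-Like Inclusion Problems: Classification and a Sharp Rigidity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The resolvent technique for variational-like inclusions rests on a 0-diagonal quasi-concavity condition on the kernel $\eta$. We determine all continuous skew kernels on a real Hilbert space which vanish only on the diagonal and satisfy this condition. In dimension at least three they are the kernels
$$\eta(y,x)=\lambda(x,y)\,[L(y-x)+W(x,y)],$$
where $\lambda$ is positive and symmetric, $L$ is linear and $W$ is alternating bilinear. In that case the condition is also necessary and sufficient for the Hartman–Stampacchia theorem to hold for $\eta$. If $\eta$ is moreover $\tau$-Lipschitz and admits a strongly $\eta$-monotone mapping of subquadratic growth, then $W=0$. The exponent two and the leading constant in our growth estimate are optimal. In the same dimensions, the resolvent problem for a finite, lower semicontinuous, everywhere $\eta$-subdifferentiable functional is an ordinary maximal monotone inclusion. The plane is exceptional and is classified separately.

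**Keywords** Variational-like inclusion, 0-diagonal quasi-concavity, Resolvent operator, $\alpha\beta$-symmetric $\eta$-monotone mapping, Maximal monotone operator.

**AMS 2010 subject classifications** 49J40, 47H05, 47J22, 51A10

## 1. Introduction

Hartman and Stampacchia [7] proved in 1966 that a variational inequality with continuous data is solvable on every compact convex set. In the variational-like inequalities of Parida et al. [12], the difference $y-x$ is replaced by a kernel $\eta(y,x)$. Lee et al. [10] and Ding and Luo [5] studied the corresponding $\eta$-subdifferential. Ding and Luo constructed its resolvent for possibly nonconvex functionals, using the 0-diagonal quasi-concavity of Zhou and Chen [17]. This construction has been extended many times; see, for example, [1, 9, 13]. Alansari, Akram and Dilshad [2] use it, with $\alpha\beta$-symmetric $\eta$-monotone mappings, to treat a system of mixed variational-like inclusions.

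The quasi-concavity hypothesis is illustrated in [2] by a constant multiple of $y-x$ on the real line. It is natural to ask which other kernels satisfy it. We know of no earlier classification. Skew kernels that are affine in one argument satisfy it for obvious reasons, and affinity has been used as an assumption, for example in [3]. Zălinescu [16] showed that several other hypotheses on kernels are vacuous or give only formal generalizations. Nishioka [11] characterized the pseudoconvex functions among invex functions by the existence of a kernel that is a nonnegative multiple of $y-x$.

In this paper, we answer the question for continuous skew kernels that are defined on the whole space and vanish only on the diagonal. In dimension at least three, affinity turns out to be *necessary* up to a scalar factor (Theorem 2.1). This leaves room for twisted kernels such as $y-x+x\times y$, and we find the exact growth rate at which they become compatible with the other resolvent hypotheses (Theorem 3.1). Under the Lipschitz and monotonicity assumptions of [2], only scalar multiples of $L(y-x)$ survive, with $L$ an isomorphism (Theorem 3.2). The classification has a geometric precedent in the theorems of Havlicek [8] and Wells [15], by which embeddings of the Grassmannian of lines of a projective space are linear in Plücker coordinates. Our kernels give no data on lines at infinity, and we argue directly.

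Throughout, $\mathcal H$ is a real Hilbert space. We first collect the definitions and tools that we need.

**Definition 1.1.** A *kernel* is a continuous mapping $\eta:\mathcal H\times\mathcal H\to\mathcal H$ such that $\eta(x,y)=-\eta(y,x)$ for all $x,y$, and $\eta(y,x)\ne0$ for $y\ne x$.

**Definition 1.2.** [17]. A function $h(y,x)$ is *0-diagonally quasi-concave* (0-DQCV) in $y$ if $\min_i h(y_i,x)\le0$ whenever $x\in\operatorname{conv}\{y_1,\dots,y_n\}$.

**Definition 1.3.** Let $\eta$ be a kernel and $G:\mathcal H\to\mathcal H$. The pair $(\eta,G)$ is *admissible*, with constants $\sigma,\tau>0$, if

(i) $\|\eta(y,x)\|\le\tau\|y-x\|$ for all $x,y$;

(ii) $\langle Gy-Gx,\eta(y,x)\rangle\ge\sigma\|y-x\|^2$ for all $x,y$;

(iii) for every $z\in\mathcal H$, the function $\langle z-Gx,\eta(y,x)\rangle$ is 0-DQCV in $y$.

These are the hypotheses of [2, Lemmas 1.1 and 1.2], with $Gx=M(Ax,Bx)$ and $\sigma=\alpha-\beta$. Condition (ii) already forces $\eta(y,x)\neq0$ for $y\ne x$. In [2] the monotonicity conditions are printed with the arguments of $\eta$ in the opposite order. Replacing $G$ by $-G$ passes between the two conventions, so our results on the form of $\eta$ hold in both. The order in (ii) is the one that makes the resolvent single-valued.

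**Definition 1.4.** For $\phi:\mathcal H\to\mathbb R$, put
$$\partial_\eta\phi(x)=\{f\in\mathcal H:\phi(y)-\phi(x)\ge\langle f,\eta(y,x)\rangle\ \ \forall y\in\mathcal H\}.$$
We call $\phi$ *$\eta$-subdifferentiable* if this set is nonempty for every $x$. For $\rho>0$, the *resolvent* of $\phi$ is $R_{\rho,G}=(G+\rho\,\partial_\eta\phi)^{-1}$.

**Lemma 1.1.** *Condition (iii) of Definition 1.3 does not depend on $G$. It is equivalent to*
$$x\in\operatorname{conv}\{y_1,\dots,y_n\}\ \Longrightarrow\ 0\in\operatorname{conv}\{\eta(y_1,x),\dots,\eta(y_n,x)\}.\tag{D}$$

*Proof.* For fixed $x$, the vector $w=z-Gx$ is arbitrary. By separation, $0\notin\operatorname{conv}\{\eta(y_i,x)\}$ if and only if some $w$ satisfies $\langle w,\eta(y_i,x)\rangle>0$ for all $i$. □

The next lemma is the non-surjective fundamental theorem of projective geometry. Semilinear mappings are linear here, because the identity is the only field endomorphism of $\mathbb R$.

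**Lemma 1.2.** [6]. *Let $g$ be an injective self-mapping of the set of one-dimensional subspaces of a real vector space. Suppose that $g$ sends coplanar triples to coplanar triples, and that its values do not all lie in one two-dimensional subspace. Then $g(\mathbb Rv)=\mathbb R\Lambda v$ for an injective linear mapping $\Lambda$.*

We also use the Borsuk–Ulam theorem and the standard facts on maximal monotone operators in [4].

## 2. Formulation of the Problem and Classification Results

Our problem is to find all kernels satisfying (D). Alongside it we consider, for $K\subset\mathcal H$ and $F:K\to\mathcal H$, the variational-like inequality
$$\text{find }x\in K\text{ such that }\langle F(x),\eta(y,x)\rangle\ge0\quad\forall y\in K.\tag{1}$$

**Definition 2.1.** Let $L:\mathcal H\to\mathcal H$ be bounded linear, and let $W:\mathcal H\times\mathcal H\to\mathcal H$ be bounded, bilinear and alternating. The pair $(L,W)$ is *nonsingular* if $L_x=L+W(x,\cdot)$ is injective for every $x$. We write
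$$\Omega(x,y)=L(y-x)+W(x,y)=L_x(y-x)=L_y(y-x).\tag{2}$$

**Theorem 2.1.** *Let $\dim\mathcal H\ge3$ and let $\eta$ be a kernel. The following are equivalent.*

*(a) $\eta$ satisfies (D).*

*(b) Problem (1) has a solution for every nonempty compact convex $K$ and every continuous $F$.*

*(c) Problem (1) has a solution for every segment or two-dimensional closed disc $K$ and every continuous $F$.*

*(d) There are a nonsingular pair $(L,W)$ and a positive, symmetric, continuous function $\lambda$ on $\{x\neq y\}$ such that*
$$\eta(y,x)=\lambda(x,y)\,[L(y-x)+W(x,y)]\qquad(x\ne y).\tag{3}$$

*The pair $(L,W)$ is unique up to a common positive factor.*

The proof uses three lemmas. For a mapping $f:\mathcal H\setminus\{0\}\to\mathcal H\setminus\{0\}$, consider the following properties:

(P1) $f(-sv)$ is a negative multiple of $f(v)$ for all $v\neq0$ and $s>0$;

(P2) for every two-dimensional subspace $E$, the span of $f(E\setminus\{0\})$ has dimension at most two.

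Under (P1), the mapping $u=f/\|f\|$ is odd and constant on open rays.

**Lemma 2.1.** *If a kernel satisfies (a) or (c), then $f(v)=\eta(x_0+v,x_0)$ satisfies (P1) and (P2) for every $x_0$.*

*Proof.* Assume (a). Property (P1) is (D) for the points $x_0+v$ and $x_0-sv$. Any three nonzero vectors of $E$ have $0$ in their convex hull after suitable changes of sign. By (D) and (P1), their images are linearly dependent. This gives (P2).

Assume (c), and suppose that (P1) fails. Then $x_0$ is interior to a segment $K=[a,b]$ with $0\notin[\eta(a,x_0),\eta(b,x_0)]$. By continuity, $0\notin[\eta(a,x),\eta(b,x)]$ for all $x$ in a subsegment $J\subset(a,b)$ around $x_0$. Choose a continuous $\theta:K\to[0,1]$ which is $0$ on the component of $K\setminus J$ containing $a$ and $1$ on the other component. Then
$$F(x)=-\theta(x)\eta(a,x)-(1-\theta(x))\eta(b,x)$$
never vanishes on $K$. A solution of (1) would satisfy $-\|F(x)\|^2\ge0$, which is impossible. Thus (P1) holds.

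Suppose that (P2) fails, so that $V=\operatorname{span}u(E\setminus\{0\})$ has dimension at least three for some $E$. Let $D$ be the closed unit disc of $E$, and let $K=x_0+D$. Since $V\setminus\{0\}$ is simply connected, $u|_{\partial D}$ extends to a continuous mapping $\Phi:D\to V\setminus\{0\}$.

No nonzero $w\in V$ is orthogonal to all of $u(\partial D)$, and $u$ is odd. Hence the open set
$$\{(w,x):\langle w,\eta(y,x)\rangle<0\text{ for some }y\in K\}$$
contains the compact set $\Phi(D)\times\{x_0\}$. It therefore contains $\Phi(D)\times(x_0+\varepsilon D)$ for some $\varepsilon\in(0,1)$. Define a continuous mapping on $K$ by
$$F(x_0+v)=\begin{cases}\Phi(v/\varepsilon),&\|v\|\le\varepsilon,\\ u(v),&\varepsilon\le\|v\|\le1.\end{cases}$$
No point of $x_0+\varepsilon D$ solves (1), by the choice of $\varepsilon$. At every other point, $\langle F(x),\eta(x_0,x)\rangle=-\|\eta(x,x_0)\|<0$. This contradicts (c). □

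**Lemma 2.2.** *Let $\dim\mathcal H\ge3$, and let $f$ be continuous and satisfy (P1) and (P2). Then there is a bounded injective linear mapping $\Lambda$ such that $f(v)$ is a positive multiple of $\Lambda v$ for every $v\ne0$.*

*Proof.* By the Borsuk–Ulam theorem, the values of $u$ on a $k$-dimensional subspace span at least $k$ dimensions. In particular, $V_E=\operatorname{span}u(E\setminus\{0\})$ has dimension exactly two for each plane $E$, and $u$ takes values outside $V_E$.

We show that $\mathbb Rv\mapsto\mathbb Ru(v)$ is injective. Suppose that $v,w$ are independent and $u(w)=\pm u(v)$. Put $E=\operatorname{span}\{v,w\}$, choose $e$ with $u(e)\notin V_E$, and put $Z=\operatorname{span}\{u(e),u(v)\}$. Then $e\notin E$ and $Z\cap V_E=\mathbb Ru(v)$. The set
$$I=\{t\in\mathbb R:u(v-tw)\ne\pm u(v)\}$$
is open, and it is nonempty because $\dim V_E=2$.

Let $t\in I$ and $s\ne0$. By (P2), both $u(e+sv)$ and $u(e+stw)$ lie in $Z$. The plane spanned by $e+sv$ and $e+stw$ contains $v-tw$. If the two images were independent, (P2) would give $u(v-tw)\in Z\cap V_E$, contrary to $t\in I$. Thus
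$$u(e+sv)=\pm u(e+stw)\qquad(s\in\mathbb R,\ t\in I).$$
Choose $t,t'\in I$ with $r=t'/t\in(0,1)$. Then $u(e+sw)=\pm u(e+rsw)$ for all $s$. Iteration and continuity give $u(e+sw)=\pm u(e)$. Letting $s\to\infty$, we obtain $u(w)=\pm u(e)$, a contradiction.

Lemma 1.2 now gives an injective linear $\Lambda$ with $u(v)=\pm\Lambda v/\|\Lambda v\|$. The sign is constant on each punctured plane by continuity. It is therefore constant everywhere, and we may take it positive.

If $\Lambda$ were unbounded, there would be $v_n\to0$ with $\|\Lambda v_n\|\to\infty$. For any $a\neq0$ we would get $u(a+v_n)-u(-a+v_n)\to0$, whereas continuity gives the limit $2u(a)$. So $\Lambda$ is bounded. □

**Lemma 2.3.** *Let $\dim\mathcal H\ge2$, and let $\Lambda_x$, $x\in\mathcal H$, be injective linear mappings such that*
$$\Lambda_y(y-x)=k(x,y)\Lambda_x(y-x),\qquad k(x,y)>0\quad(x\ne y).\tag{4}$$
*Then suitable positive multiples $L_x$ of $\Lambda_x$ satisfy $L_y(y-x)=L_x(y-x)$ for all $x,y$.*

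*Proof.* Clearly $k(y,x)=1/k(x,y)$. We claim that
$$k(x,y)k(y,z)k(z,x)=1\tag{5}$$
for distinct $x,y,z$.

First let the points be noncollinear. Rescaling the mappings does not change the product, so we may assume $k(x,y)=k(x,z)=1$. Put $\gamma=k(y,z)$, $p=y-x$, $q=z-x$ and
$$a=\Lambda_xp=\Lambda_yp,\qquad b=\Lambda_xq=\Lambda_zq,\qquad d=\Lambda_y(q-p).$$
Then $\Lambda_z(q-p)=\gamma d$, and we must prove $\gamma=1$.

*Case 1: $a,b,d$ are independent.* Let $o$ be the centroid of the triangle. The medians from $x,y,z$ have directions $p+q$, $q-2p$, $p-2q$. Their images under $\Lambda_x,\Lambda_y,\Lambda_z$ are, respectively,
$$a+b,\qquad -a+d,\qquad -b-\gamma d.$$
By (4), these are parallel to the images of the same three coplanar directions under $\Lambda_o$. So they are dependent. Their determinant in the basis $a,b,d$ is $1-\gamma$, whence $\gamma=1$.

*Case 2: $a,b,d$ are dependent.* Then each of $\Lambda_x,\Lambda_y,\Lambda_z$ maps $E=\operatorname{span}\{p,q\}$ onto $\operatorname{span}\{a,b\}$. Given $0\ne v\in E$, choose $v'\in E$ with $\Lambda_yv'=\Lambda_xv$. If $v,v'$ were independent, the lines $x+\mathbb Rv$ and $y+\mathbb Rv'$ would meet at a point $o$. By (4), $\Lambda_ov$ and $\Lambda_ov'$ would be parallel, contrary to injectivity.

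Thus every nonzero vector of $E$ is an eigenvector of $(\Lambda_y|_E)^{-1}\Lambda_x|_E$. This mapping is therefore scalar, and it fixes $p$. Hence $\Lambda_y=\Lambda_x$ on $E$. Similarly $\Lambda_z=\Lambda_x$ on $E$, so $\gamma=1$.

For collinear $x,y,z$, choose $w$ off their line. The noncollinear case gives $k(x,y)=k(w,y)/k(w,x)$, and likewise for the other two pairs, so (5) follows. Finally, put $L_0=\Lambda_0$ and $L_x=\Lambda_x/k(0,x)$ for $x\neq0$. The conclusion follows from (4) and (5). □

*Proof of Theorem 2.1.* Assume (d). If $x=\sum t_iy_i$ is a convex combination, then $\sum t_iL_x(y_i-x)=0$. Rescaling the coefficients gives (D).

Next, let $K$ be compact and convex and let $F$ be continuous. The mapping $x\mapsto L_x^*F(x)$ is continuous. By Schauder's theorem, $x\mapsto P_K(x-L_x^*F(x))$ has a fixed point, where $P_K$ is the metric projection. This point satisfies $\langle F(x),L_x(y-x)\rangle\ge0$ for all $y\in K$, so it solves (1). Thus (d) implies (a) and (b). Clearly (b) implies (c).

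Assume (a) or (c). Lemmas 2.1 and 2.2 give bounded injective linear mappings $\Lambda_x$ such that $\eta(y,x)$ is a positive multiple of $\Lambda_x(y-x)$. Skewness of $\eta$ gives (4). Take $L_x$ from Lemma 2.3, and put
$$\Omega(x,y)=L_x(y-x)=L_y(y-x).$$
The first expression is affine in $y$, and the second is affine in $x$.

Let $L=L_0$ and $W(x,y)=\Omega(x,y)-L(y-x)$. Then $W$ is affine in each variable and vanishes when $x=0$, $y=0$ or $x=y$. So it is bilinear and alternating, and $W(x,\cdot)=L_x-L$. It is separately continuous, hence bounded by the uniform boundedness principle. Formula (3) holds with $\lambda(x,y)=\|\eta(y,x)\|/\|\Omega(x,y)\|$.

If $(L',W')$ is another such pair, then $L'_xv$ is a positive multiple of $L_xv$ for every $v\neq0$. Thus $L'_x=r(x)L_x$ with $r(x)>0$, and (2) shows that $r$ is constant. □

**Example 2.1.** Let $P$ be the orthogonal projection onto an oriented three-dimensional subspace. Take $L=I$ and $W(x,y)=Px\times Py$. Since $\langle L_xv,v\rangle=\|v\|^2$, every $L_x$ is invertible. The values of $\Omega$ on the sides of the triangle $0,e_1,e_2$ are $e_1$, $e_2$ and $e_2-e_1+e_3$, which are independent. Hence this kernel is not a scalar multiple of $g(y)-g(x)$ for any mapping $g$. Further nonsingular pairs are obtained by taking $L=I$ and letting $W$ be a nilpotent Lie bracket on $\mathbb R^n$.

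On the real line, every kernel has constant sign on $\{y>x\}$ and so satisfies (D). It remains to treat the plane.

**Theorem 2.2.** *A kernel on $\mathbb R^2$ satisfies (D) if and only if*
$$\frac{\eta(y,x)}{\|\eta(y,x)\|}=\Theta\Big(\frac{y-x}{\|y-x\|}\Big)\qquad(x\ne y),$$
*where $\Theta:S^1\to S^1$ is continuous and odd and, for a fixed sign $\epsilon\in\{-1,1\}$,*
$$\epsilon\det(\Theta v,\Theta w)\det(v,w)\ge0\qquad\forall v,w\in S^1.\tag{6}$$

*Proof.* Assume (D), and put $u_x(v)=\eta(x+v,x)/\|\eta(x+v,x)\|$. By (P1) and skewness, $u_{x+tv}(v)=u_x(v)$ for all $t$. By continuity, the degree $\epsilon$ of $u_x|_{S^1}$ does not depend on $x$.

Let $u_x(v)$ and $u_x(w)$ be independent; such pairs exist because $u_x$ is odd and continuous. Then $v,w$ are independent. Let $S$ be the linear mapping with $Sv=u_x(v)$ and $Sw=u_x(w)$. If $n\neq0$ lies in one of the four cones generated by $\pm v,\pm w$, apply (D) to $-n$ and the two generators. It shows that $u_x(n)$ lies in the image of that cone under $S$. So the straight homotopy from $u_x$ to $S$ avoids zero, and $\epsilon=\operatorname{sign}\det S$. Thus each $u_x$ satisfies (6).

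Fix $x,y$ and a unit vector $e$ with $\det(e,y-x)\ne0$. Apply (6) at the point $x-te$ to the directions $e$ and $y-x+te$. This gives
$$\epsilon\det\big(u_x(e),u_y(y-x+te)\big)\det(e,y-x)\ge0.$$
Letting $t\to+\infty$ and $t\to-\infty$, we obtain $\det(u_x(e),u_y(e))=0$. The same holds when $y\in x+\mathbb Re$. By continuity, $u_y(e)=u_x(e)$ for all $y$, and we take $\Theta=u_0|_{S^1}$.

Conversely, we must show that $0\in\operatorname{conv}\{v_i\}$ implies $0\in\operatorname{conv}\{\Theta v_i\}$ for unit vectors $v_i$. By Carathéodory's theorem and oddness, we may assume that $0$ is interior to a triangle $v_1v_2v_3$. With indices modulo three,
$$\sum_i\det(\Theta v_{i+1},\Theta v_{i+2})\,\Theta v_i=0,$$
and by (6) the coefficients have a common weak sign. We are done unless all of them vanish.

In that case the $\Theta v_i$ are parallel, and we are again done unless they all equal one vector $p$. For every unit $v$, the numbers $\det(v_i,v)$ take both signs. So (6) would give $\Theta v=\pm p$ for all $v$, which is impossible for an odd continuous mapping. □

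**Example 2.2.** On $\mathbb R^2$, let $\eta(y,x)=(v_1^3,v_2^3)/\|v\|^2$ for $v=y-x\ne0$. Condition (6) holds because $t\mapsto t^3$ is increasing. The pair $(\eta,I)$ is admissible with $\sigma=\frac12$ and $\tau=1$. This kernel preserves the rays of $(1,0)$, $(0,1)$ and $(1,1)$, but not that of $(2,1)$, so it is not of the form (3).

## 3. Rigidity and Resolvents via the Classification

In this section $\dim\mathcal H\ge3$. For an admissible pair $(\eta,G)$, we take $L,W,\lambda$ from Theorem 2.1 and put $c=\sigma/\tau$. Conditions (i) and (ii) give $\langle Gy-Gx,\eta(y,x)\rangle\ge c\|y-x\|\|\eta(y,x)\|$. Dividing by $\lambda$, we obtain
$$\langle Gy-Gx,\Omega(x,y)\rangle\ge c\,\|y-x\|\,\|\Omega(x,y)\|.\tag{7}$$
By (2), we also have, for all vectors $f,f'$,
$$\langle f'-f,\Omega(x,y)\rangle=\langle L_y^*f'-L_x^*f,\,y-x\rangle.\tag{8}$$

**Theorem 3.1.** *Let $\dim\mathcal H\ge3$.*

*(i) If $(\eta,G)$ is admissible and $m(t)=\sup_{\|x\|=t}\|Gx\|$, then*
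$$m(t)\ge\frac\sigma\tau\Big(\frac{\|W\|}{\|L\|}\,t^2-t\Big)\qquad\forall t>0.\tag{9}$$
*In particular, $W=0$ if $\liminf_{t\to\infty}m(t)/t^2=0$.*

*(ii) Every nonsingular pair $(L,W)$ with all $L_x$ invertible arises from an admissible pair with $G$ continuous. In finite dimension this covers every nonsingular pair.*

*(iii) There is an admissible pair with $\sigma=\tau=\|L\|=\|W\|=1$ and $m(t)=t^2+t$. Thus the exponent and the leading constant in (9) are optimal.*

*Proof.* (i) Let $e_1,e_2$ be orthonormal, $N\ge3$ and $\delta=2\pi/N$. Consider the regular polygon $x_j=t(e_1\cos j\delta+e_2\sin j\delta)$. With $b=W(e_1,e_2)$ and $s=\sin(\delta/2)$,
$$\Omega(x_j,x_{j+1})=L(x_{j+1}-x_j)+t^2\sin\delta\;b,$$
$$\|x_{j+1}-x_j\|=2ts,\qquad 2x_j-x_{j-1}-x_{j+1}=4s^2x_j.$$
Add (7) over the $N$ sides. On the left, the terms containing $b$ telescope to zero. Summation by parts shows that the left side equals
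$$4s^2\sum_j\langle Gx_j,Lx_j\rangle\le4Ns^2t\,\|L\|\,m(t).$$
The right side is at least
$$4cNs^2t\,\big(t^2\cos(\delta/2)\|b\|-t\|L\|\big).$$
Divide by $4Ns^2t$ and let $N\to\infty$. Since $W$ is alternating, $\|W\|$ is the supremum of $\|b\|$ over orthonormal pairs. This proves (9).

(ii) Put
$$\eta(y,x)=\frac{2\,\Omega(x,y)}{2+\|x\|+\|y\|},\qquad Gx=(L_x^*)^{-1}\big((1+\|x\|)x\big).$$
Then $G$ is continuous, and $\eta$ satisfies (D) by Theorem 2.1. Since $W(x,y)=W(\frac{x+y}2,y-x)$, condition (i) of Definition 1.3 holds with $\tau=\max\{\|L\|,\|W\|\}$. The identity
$$\big\langle\|y\|y-\|x\|x,\,y-x\big\rangle=\tfrac12(\|x\|+\|y\|)\big(\|y-x\|^2+(\|y\|-\|x\|)^2\big)$$
and (8) give condition (ii) with $\sigma=1$.

(iii) Apply this construction to Example 2.1. There $L_x^*x=x$, so $Gx=(1+\|x\|)x$. □

**Theorem 3.2.** *Let $\dim\mathcal H\ge3$, let $(\eta,G)$ be admissible, and let $G$ be $\ell$-Lipschitz continuous. Then*
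$$\eta(y,x)=\lambda(x,y)\,L(y-x),$$
*where $\lambda$ lies between two positive constants and $L$ is bounded below. The number $\kappa=\|L\|/\inf_{\|v\|=1}\|Lv\|$ satisfies the sharp estimate*
$$\sqrt\kappa+\frac1{\sqrt\kappa}\le\frac{2\ell\tau}{\sigma}.\tag{10}$$
*If $G$ is also surjective, in particular if it is strongly monotone, then $L$ is an isomorphism.*

*Proof.* Theorem 3.1 gives $W=0$. In any plane choose an orthonormal basis $e_1,e_2$ with $Le_1\perp Le_2$. Put $s_i=\|Le_i\|$, $p=\sqrt{s_2}\,e_1$ and $q=\sqrt{s_1}\,e_2$. Then
$$\|p\pm q\|\,\|L(p\pm q)\|=(s_1+s_2)\sqrt{s_1s_2}.$$
Adding (7) for the pairs $(0,p+q)$ and $(p,q)$, we get
$$\begin{aligned}2c(s_1+s_2)\sqrt{s_1s_2}\le{}&\langle G(p+q)-Gq+Gp-G0,\,Lp\rangle\\&+\langle G(p+q)-Gp+Gq-G0,\,Lq\rangle\\ \le{}&2\ell\big(\|p\|\|Lp\|+\|q\|\|Lq\|\big)=4\ell s_1s_2.\end{aligned}$$
Hence $\sqrt{s_1/s_2}+\sqrt{s_2/s_1}\le2\ell/c$. Any two unit vectors lie in a plane, so $L$ is bounded below and (10) holds. The bounds on $\lambda$ follow from
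$$(\sigma/\ell)\|y-x\|\le\|\eta(y,x)\|\le\tau\|y-x\|.$$

By (7), $L^*G$ is injective. If $G$ is surjective, then $L^*$ is injective, so the closed range of $L$ is all of $\mathcal H$.

For sharpness, let $L$ be positive definite with condition number $\kappa$. Take $G=I$ and $\eta(y,x)=\|y-x\|\,L(y-x)/\|L(y-x)\|$. Then $\ell=\tau=1$, and the Kantorovich inequality gives $\sigma=2\sqrt\kappa/(1+\kappa)$. So equality holds in (10). □

We now identify the resolvent, for twisted and untwisted kernels alike.

**Theorem 3.3.** *Let $\dim\mathcal H\ge3$, let $(\eta,G)$ be admissible with $G$ continuous, and let $\phi:\mathcal H\to\mathbb R$ be lower semicontinuous and $\eta$-subdifferentiable. Then*
$$T(x)=\{p\in\mathcal H:\phi(y)-\phi(x)\ge\lambda(x,y)\langle p,y-x\rangle\ \ \forall y\ne x\}$$
*is maximal monotone in the ordinary sense, and*
$$f\in\partial_\eta\phi(x)\iff L_x^*f\in T(x).\tag{11}$$
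*For all $z\in\mathcal H$ and $\rho>0$, the operator*
$$S_z(x)=L_x^*(Gx-z)+\rho T(x)$$
*is maximal monotone and has exactly one zero, which is $R_{\rho,G}(z)$.*

*Proof.* Equivalence (11) follows from (3). In particular, $T$ has nonempty values. Since $\lambda$ is symmetric and positive, adding the defining inequalities at $x$ and $y$ shows that $T$ is monotone.

For maximality we use Minty's segment argument. Let $(x,p)$ be monotonically related to the graph of $T$. Fix $y\ne x$, put $y_t=x+t(y-x)$ for $0<t<1$, and choose $p_t\in T(y_t)$. Then $\langle p_t-p,y-x\rangle\ge0$, so
$$\phi(y)-\phi(y_t)\ge(1-t)\lambda(y_t,y)\langle p,y-x\rangle.$$
Let $t\downarrow0$. Lower semicontinuity of $\phi$ and continuity of $\lambda$ give $p\in T(x)$.

By (7) and (8), the continuous mapping $x\mapsto L_x^*(Gx-z)$ is strictly monotone. Hence $S_z$ is maximal monotone and has at most one zero. By (11), its zeros are exactly the solutions of $z\in Gx+\rho\,\partial_\eta\phi(x)$.

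Choose $f_0\in\partial_\eta\phi(0)$ and put $r=\|G0-z+\rho f_0\|$. For $w\in S_z(x)$, inequality (7) and monotonicity of $T$ give
$$\langle w,x\rangle\ge(c\|x\|-r)\|Lx\|.$$
By Minty's theorem there are points $x_n$ with $-x_n/n\in S_z(x_n)$. The last inequality gives $\|x_n\|\le r/c$. The graph of $S_z$ is sequentially weak–strong closed, so a weak cluster point of $\{x_n\}$ is a zero of $S_z$. □

The existence of the resolvent is stated in [2, Lemma 1.1], following [9]. What is new in Theorem 3.3 is the reduction to ordinary monotonicity. Continuity of $G$, which the statement in [2] omits, cannot simply be dropped. For example, take $\eta(y,x)=y-x$, $\phi=0$ and $Gx=x+x/\|x\|$ with $G0=0$; this $G$ is not surjective.

**Example 3.1.** Let $q(x)=\|x\|^2/2$ and $\psi(t)=2t+\sin t$. The functional $\phi=\psi\circ q$ is not convex. Put
$$\lambda(x,y)=\int_0^1\psi'\big((1-s)q(x)+sq(y)\big)\,ds\in[1,3],\qquad\eta(y,x)=\lambda(x,y)(y-x).$$
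Then $(\eta,I)$ is admissible, and $\phi(y)-\phi(x)=\lambda(x,y)(q(y)-q(x))$. So $x\in T(x)$, and $T=I$ by maximality of $I$. Thus $R_{\rho,I}(z)=z/(1+\rho)$ is the usual proximal mapping of $q$.

**Corollary 3.1.** *Let $\dim\mathcal H\ge3$, and consider system (3) of [2] with $g_1=g_2=I$ and $G_ix=M_i(A_ix,B_ix)$. Suppose that each $(\eta_i,G_i)$ is admissible, with $G_i$ Lipschitz continuous and strongly monotone. Suppose also that each $\phi_i(\cdot,w)$ is finite, lower semicontinuous and $\eta_i$-subdifferentiable. Then there are linear isomorphisms $U_i$ and maximal monotone operators $T_i^w$ such that the system is equivalent to finding $x,y\in\mathcal H$, $v\in P(x)$ and $u\in Q(y)$ with*
$$\begin{cases}0\in U_1\big(N_1(u,v)+G_1x-G_1y\big)+\rho_1T_1^x(x),\\ 0\in U_2\big(N_2(v,u)+G_2y-G_2x\big)+\rho_2T_2^y(y).\end{cases}$$
*Here $N_i,P,Q,\rho_i$ are the data of that system.*

*Proof.* The first inequality of the system says that $-\rho_1^{-1}(N_1(u,v)+G_1x-G_1y)$ is an $\eta_1$-subgradient of $\phi_1(\cdot,x)$ at $x$. The second is analogous. Let $U_i$ be the adjoint of the isomorphism given by Theorem 3.2, and apply (11). □

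The reduction also gives a convergence theorem with no contraction condition.

**Corollary 3.2.** *Under the assumptions of Theorem 3.3, suppose that $G$ is Lipschitz continuous and that $\phi$ attains its infimum. Then, for every $x_0$ and $\rho>0$, the sequence $x_{n+1}=R_{\rho,L}(Lx_n)$ converges weakly to a global minimizer of $\phi$.*

*Proof.* By Theorem 3.2, the pair $(\eta,L)$ is admissible, and $\langle L\cdot,L\cdot\rangle$ is an equivalent inner product. The iteration reads
$$x_n\in x_{n+1}+\rho(L^*L)^{-1}T(x_{n+1}).$$
The operator $(L^*L)^{-1}T$ is maximal monotone for the new inner product, and its zeros are the global minimizers of $\phi$. The proximal point algorithm with constant step converges weakly to a zero whenever one exists [14]. □

## 4. Concluding Remarks

For kernels on a Hilbert space of dimension at least three, the 0-DQCV hypothesis is exactly what the Hartman–Stampacchia theorem requires, and it forces the form (3). Twisted kernels occur in admissible pairs only if $G$ grows at least quadratically. With or without a twist, identity (8) turns $\eta$-monotonicity into ordinary monotonicity. In the plane, the direction of the kernel must be translation invariant, but it may depend nonlinearly on $y-x$.

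Our proofs use continuity of $\eta$ and the fact that it is defined on the whole space. We have not classified discontinuous kernels, or kernels given only on a proper convex subset.
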